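\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{hypothesis}[thm]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{A short proof of support convergence for Wishart matrices\\
with isotropic columns satisfying a Poincar\'e inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\R^n$ with $\E[XX^*]=I$, whose entries may be dependent, and form the Wishart matrix
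\[
Z_{n,m}=\frac1n\sum_{p=1}^m X_pX_p^* .
\]
Suppose that $m/n\to c\ge1$. For centered i.i.d.\ entries, the spectral measure of $Z_{n,m}$ tends to the Marchenko--Pastur law \cite{MP}, whose support is $[(\sqrt c-1)^2,(\sqrt c+1)^2]$. If the fourth moment is finite, the extreme eigenvalues tend to the ends of this interval \cite{YBK,BY}. Pajor and Pastur \cite{PP} extended the first statement to log-concave vectors. Guionnet and Richard \cite{GR} then obtained the almost sure convergence of the support for a class of exchangeable, uniformly log-concave vectors. Their proof computes the $1/n$ correction to the mean Stieltjes transform at polynomially small distance from the real axis.

The simplest earlier route to their theorem that we know is due to Chafa\"{\i} and Tikhomirov \cite{CT}. It refines the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in the random form given to it by Srivastava and Vershynin \cite{SV}. The vectors are added one by one, and after each addition a barrier is moved by a random amount so as to stay clear of the spectrum. One has to construct these shifts, estimate their means, and insert further ``regularity shifts'' whose total must also be bounded. This is done separately for the two edges \cite[Sections 3 and 4]{CT}, under assumptions that allow heavy tails. Webb and Lynch-Davies \cite{WL} recently used random shifts and corrections of the same kind to get tail bounds for vectors of sub-Gaussian norm $K$. Their thresholds $\sqrt m\pm K\sqrt n$ for the singular values give the Marchenko--Pastur edges when $K=1$. Much finer information comes, with longer proofs, from local laws under concentration of quadratic forms, see \cite{FMPW}.

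In this article we prove the theorem of Guionnet and Richard with a deterministic barrier moving at constant speed. We allow the spectrum to cross the barrier, and show only that the probability of no crossing stays bounded away from zero. Concentration of measure does the rest. Both edges follow from one inequality, Lemma \ref{step}, which needs only the means of two quadratic forms in $X$ and the variance of one of them. No result on random matrices is assumed, not even the Marchenko--Pastur theorem. The textbook facts that we use are stated in the Appendix.

\subsection{Statement of the results}

\begin{hypothesis}\label{hyp1}
We have $\E[XX^*]=I$, and there is a constant $C\in(0,\infty)$, independent of $n$, such that
\begin{equation}\label{PI}
\Var f(X)\le C\,\E\|\nabla f(X)\|^2
\end{equation}
for every locally Lipschitz function $f:\R^n\to\R$ for which the right-hand side is finite.
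\end{hypothesis}

By the Brascamp--Lieb inequality \cite[Theorem 4.1]{BL}, \eqref{PI} holds when $X$ has a density proportional to $e^{-V}$ with $\mathrm{Hess}(V)\ge C^{-1}I$, as is assumed in \cite{GR}.

\begin{hypothesis}\label{hyp2}
The number of vectors $m=m(n)$ satisfies $m/n\to c\in[1,\infty)$.
\end{hypothesis}

Let $Y_{n,m}$ be the $n\times m$ matrix with columns $X_p/\sqrt n$, so that $Z_{n,m}=Y_{n,m}Y_{n,m}^*$, and let
\[
W_{n,m}=\begin{pmatrix}0&Y_{n,m}^*\\ Y_{n,m}&0\end{pmatrix}.
\]
Write $s_1\ge\dots\ge s_n\ge0$ for the square roots of the eigenvalues of $Z_{n,m}$, and $\Sigma_n=\{s_1,\dots,s_n\}$. Since $\det(x-W_{n,m})=x^{m-n}\det(x^2-Z_{n,m})$, the spectrum of $W_{n,m}$ consists of $(-\Sigma_n)\cup\Sigma_n$ and, if $m>n$, of $m-n$ additional zeros, which we call trivial.

\begin{thm}\label{main}
Under Hypotheses \ref{hyp1} and \ref{hyp2}, the set $\Sigma_n$ converges almost surely, in Hausdorff distance, to $[\sqrt c-1,\sqrt c+1]$. Hence the spectrum of $W_{n,m}$, without its trivial zeros, converges almost surely to
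\[
[-1-\sqrt c,\,1-\sqrt c\,]\cup[\sqrt c-1,\,\sqrt c+1],
\]
and its full spectrum converges almost surely to the union of this set and $\{0\}$.
\end{thm}

This contains the main theorem of \cite{GR}, which is Theorem 5 there. The trivial zeros are not mentioned in that statement, but they must be set aside when $c>1$. We do not need the other assumptions of \cite{GR}, namely exchangeability, a common fourth moment, and the convergence of $n^{-1}\Var\|X\|^2$ and of $cn-m$. They enter the limit of the mean linear statistics \cite[Theorem 4]{GR}, which we neither use nor reprove. The joint law of the matrices for different values of $n$ is arbitrary.

\subsection{Strategy of the proof}\label{strategy}

The core of the proof is the following weak form of the absence of outliers.

\begin{thm}\label{edges}
Under Hypotheses \ref{hyp1} and \ref{hyp2}, for every $r>0$,
\[
\liminf_{n\to\infty}\Prob(s_1\le\sqrt c+1+r)>0
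\qquad\text{and}\qquad
\liminf_{n\to\infty}\Prob(s_n\ge\sqrt c-1-r)>0 .
\]
\end{thm}

Here is the idea for the upper edge. Let $R$ be the resolvent of a partial sum $\sum_{p\le k}X_pX_p^*$ at a barrier above its spectrum, with the sign that makes it positive definite. Adding $XX^*$ increases the potential $\Tr R$ of \cite{BSS} by
\[
\frac{X^*R^2X}{1-X^*RX},
\]
provided that the denominator is positive. The difficulty is that this denominator can be small or negative. We cancel it by weighting the law of $X$ with $w=(1-X^*RX)/(1-\Tr R)$. The price of this weight is $\Var w=O(\Tr R^2)$. Moving the barrier slightly faster lowers the potential by a multiple of the same quantity $\Tr R^2$. In an exponential moment of the potential, the gain pays the price, so that neither $\|R\|$ nor $\Tr R^2$ has to be shown to be small.

The weight is a ratio of characteristic polynomials, in the spirit of \cite{BSS,MSS}, and its cost is measured by the usual entropy inequality for a change of measure. We have not found this use of it in the literature. The passage from a lower bound on a probability to a probability close to one, by concentration, is a classical device, see for instance \cite{F}.

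\begin{proof}[Proof of Theorem \ref{main}]
We use Theorem \ref{edges} and the two lemmas of Section \ref{prelim}. By Weyl's inequality, the $s_i$ are $n^{-1/2}$-Lipschitz functions of $(X_1,\dots,X_m)\in\R^{nm}$, and hence so is $\dist(y,\Sigma_n)$ for any fixed $y$. Theorem \ref{edges} and Lemma \ref{boost}, applied to $s_1$ and to $-s_n$, give
\[
\limsup_{n\to\infty} s_1\le\sqrt c+1,\qquad \liminf_{n\to\infty} s_n\ge\sqrt c-1\qquad\text{almost surely.}
\]
Lemmas \ref{boost} and \ref{bulk} show that, almost surely, $\dist(y,\Sigma_n)\to0$ for all rational $y$ in $(\sqrt c-1,\sqrt c+1)$. These distances are $1$-Lipschitz in $y$, so the convergence is uniform on the closed interval. Together, the two facts are the required Hausdorff convergence.
\end{proof}

\section{Two preliminary results}\label{prelim}

From now on Hypotheses \ref{hyp1} and \ref{hyp2} are in force. We write $Z=Z_{n,m}$ and identify a scalar with the corresponding multiple of $I$. For a real symmetric matrix $A$, we have $\E[X^*AX]=\Tr A$, and \eqref{PI} gives
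\begin{equation}\label{quad}
\E|X^*AX-\Tr A|^2\le 4C\,\E\|AX\|^2=4C\sum_{i,j}|A_{ij}|^2 .
\end{equation}
Taking real and imaginary parts extends this to complex symmetric $A$.

\begin{lemma}\label{boost}
Let $f_n$ be an $n^{-1/2}$-Lipschitz real function of $(X_1,\dots,X_m)$ and let $x\in\R$. If $\liminf_n\Prob(f_n\le x)>0$, then $\limsup_n f_n\le x$ almost surely.
\end{lemma}

\begin{proof}
Fix $r>0$. By \eqref{conc}, the probabilities $\Prob(|f_n-\E f_n|\ge r)$ are summable in $n$. In particular, for large $n$ the events $\{f_n\le x\}$ and $\{|f_n-\E f_n|<r\}$ intersect, so that $\E f_n\le x+r$. By the Borel--Cantelli lemma, $\limsup_n f_n\le x+2r$ almost surely.
\end{proof}

The next lemma is the easy half of Theorem \ref{main}. For log-concave vectors it follows from \cite{PP}. For completeness we derive it from the standard computation behind the Marchenko--Pastur equation, see \cite{PP,Y}.

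\begin{lemma}\label{bulk}
If $\sqrt c-1<y<\sqrt c+1$, then $\dist(y,\Sigma_n)\to0$ in probability.
\end{lemma}

\begin{proof}
Put $x=y^2$, $\eta=n^{-1/8}$, $z=x+i\eta$ and
\[
g=\tfrac1n\Tr(Z-z)^{-1},\qquad S_p=\bigl(Z-\tfrac1nX_pX_p^*-z\bigr)^{-1},\qquad q_p=\tfrac1nX_p^*S_pX_p .
\]
By \eqref{SM}, $1+zg=\frac1n\Tr\bigl(Z(Z-z)^{-1}\bigr)=\frac1n\sum_p q_p/(1+q_p)$. Therefore
\[
D_n:=(1+zg)(1+g)-\frac mn\,g=\frac1n\sum_{p=1}^m\frac{q_p-g}{1+q_p}.
\]
Since $\Im\frac z{\lambda-z}\ge0$ for $\lambda\ge0$, we have $|z|\,|1+q_p|\ge\Im(z+zq_p)\ge\eta$. Since $\Im q_p=\frac\eta n\|S_pX_p\|^2$, formula \eqref{SM} gives $|g-\frac1n\Tr S_p|\le1/(n\eta)$. Finally, $S_p$ is independent of $X_p$ and has norm at most $1/\eta$, so \eqref{quad} gives $\E|q_p-\frac1n\Tr S_p|\le2\sqrt{C/n}\,/\eta$. Altogether,
\[
\E|D_n|=O(n^{-1/2}\eta^{-2})=O(n^{-1/4}).
\]

The polynomial $Q(u)=(1+xu)(1+u)-cu$ has discriminant
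\[
\bigl(x-(\sqrt c-1)^2\bigr)\bigl(x-(\sqrt c+1)^2\bigr)<0,
\]
so its minimum $\kappa$ over $\R$ is positive. Fix $r>0$, and consider the event that $Z$ has no eigenvalue in $(x-r,x+r)$. On this event $|g|\le1/r$ and $|\Im g|\le\eta/r^2$. Hence $D_n=Q(\Re g)+o(1)$ uniformly on it, and $|D_n|\ge\kappa/2$ for large $n$. By Markov's inequality, the probability of the event tends to zero.
\end{proof}

\section{Control of the extreme eigenvalues}

We now prove Theorem \ref{edges}. For a real symmetric matrix $B$, write $B\succ0$ if it is positive definite. Set
\[
\Phi(B)=\Tr B^{-1}\quad\text{if }B\succ0,\qquad \Phi(B)=+\infty\quad\text{otherwise},
\]
with the convention $e^{-\infty}=0$. The sign $\eps$ below will be $-1$ for the upper edge and $+1$ for the lower edge.

\begin{lemma}\label{step}
Let $\eps\in\{-1,1\}$, $\gamma\in(0,1)$ and $\phi>0$, with $1+\eps\phi\ge\frac12$. Put
\[
\delta=\frac{1-\eps\gamma}{1+\eps\phi},\qquad\theta=\frac{8C}\gamma .
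\]
If $B$ is deterministic and $\Phi(B)\le\phi$, then $B'=B+\eps(XX^*-\delta)$ satisfies
\[
\E\,e^{-\theta\Phi(B')}\ge e^{-\theta\Phi(B)} .
\]
\end{lemma}

\begin{proof}
We have $B-\eps\delta\succ0$. This is clear if $\eps=-1$, and if $\eps=1$ the eigenvalues of $B$ are at least $1/\phi>\delta$. Put
\[
R=(B-\eps\delta)^{-1},\qquad b=\Phi(B),\qquad t=\Tr R,\qquad T=\Tr R^2 .
\]
Then $\eps t\ge\eps b$, and so $1+\eps t\ge1+\eps b\ge\frac12$.

\medskip\noindent\emph{The shift.} As in \cite{BSS}, we apply the Cauchy--Schwarz inequality. Since $B$ and $R$ commute,
\[
t^2\le\Tr(B^{-1})\Tr(BR^2)=b\,(t+\eps\delta T).
\]
Thus $t-b\le\eps\delta Tb/t$. Multiplying by $1+\eps t$, we obtain
\begin{equation}\label{shift}
(1+\eps t)(t-b)\le\delta T\Bigl(\frac{\eps b}t+b\Bigr)\le\delta T(\eps+\phi)=(\eps-\gamma)T .
\end{equation}

\noindent\emph{The rank one update.} Let
\[
w=\frac{1+\eps X^*RX}{1+\eps t},\qquad\text{so that}\qquad
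\E w=1,\qquad \E(w-1)^2\le\frac{4CT}{(1+\eps t)^2}\le\frac{8CT}{1+\eps t}
\]
by \eqref{quad}. We claim that, for every value of $X$,
\begin{equation}\label{point}
e^{\theta(b-\Phi(B'))}\ \ge\ 1-(w-1)^2+\theta\Bigl(w\,(b-t)+\frac{\eps X^*R^2X}{1+\eps t}\Bigr).
\end{equation}
If $w\le0$, then $\eps=-1$ and $b\ge t$, so the right-hand side is at most $0$ and \eqref{point} holds. If $w>0$, then $B'=R^{-1}+\eps XX^*\succ0$, and \eqref{SM} gives
\[
\Phi(B')=t-\frac{\eps X^*R^2X}{(1+\eps t)\,w}.
\]
With $y=\theta(b-\Phi(B'))$, the right-hand side of \eqref{point} is therefore $1-(w-1)^2+wy=w(2+y-w)$. The claim follows from
\[
e^y=w\,e^{y-\log w}\ge w(1+y-\log w)\ge w(2+y-w).
\]

We now take expectations in \eqref{point}, and use $\E[X^*R^2X]=T$ and \eqref{shift}:
\[
\E\,e^{\theta(b-\Phi(B'))}
\ \ge\ 1-\frac{8CT}{1+\eps t}+\theta\,\frac{(1+\eps t)(b-t)+\eps T}{1+\eps t}
\ \ge\ 1+\frac{(\theta\gamma-8C)\,T}{1+\eps t}=1 .\qedhere
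\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{edges}]
The assertion on $s_n$ is trivial when $c=1$. In the other cases $\rho=\sqrt c-\eps$ is positive, and we take $\phi=1/\rho$. Then $1+\eps\phi=\sqrt c/\rho\ge\frac12$. Fix $\gamma\in(0,1)$, let $\delta$ and $\theta$ be as in Lemma \ref{step}, and define
\[
h(B)=\max\bigl(e^{-\theta\Phi(B)}-e^{-\theta\phi},\,0\bigr).
\]
For every symmetric $B$ we have $\E\,h(B+\eps(XX^*-\delta))\ge h(B)$. Indeed, this follows from Lemma \ref{step} if $\Phi(B)\le\phi$, and otherwise $h(B)=0$. Consider the matrices
\[
B_k=(1+\gamma)\rho n+\eps\sum_{p=1}^k(X_pX_p^*-\delta),\qquad 0\le k\le m .
\]
By independence, $\E\,h(B_k)$ is nondecreasing in $k$. Moreover $h(B)\le\mathbf 1_{B\succ0}$ and $\Phi(B_0)=\phi/(1+\gamma)$. Hence
\begin{equation}\label{lower}
\Prob(B_m\succ0)\ \ge\ \E\,h(B_m)\ \ge\ h(B_0)=e^{-\theta\phi/(1+\gamma)}-e^{-\theta\phi},
\end{equation}
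which is positive and does not depend on $n$.

The event $B_m\succ0$ says that all eigenvalues of $\eps Z$ exceed $\eps\delta m/n-(1+\gamma)\rho$. As $n\to\infty$, this number tends to
\[
(\eps-\gamma)\rho\sqrt c-(1+\gamma)\rho=\eps\rho^2-\gamma\rho(1+\sqrt c).
\]
For $\eps=-1$ the event thus reads $s_1^2<(1+\gamma)(\sqrt c+1)^2+o(1)$. For $\eps=1$ it reads $s_n^2>(\sqrt c-1)^2-\gamma(c-1)+o(1)$. Choosing $\gamma$ small in terms of $r$ and $c$ completes the proof.
\end{proof}

\begin{remark}
The same proof gives Theorem \ref{main} when Hypothesis \ref{hyp1} is replaced by the assumption that $X$ is centered and log-concave with $\E[XX^*]=I$. Indeed, by Klartag's theorem \cite{K}, \eqref{PI} then holds for $n\ge2$ with $C$ a universal multiple of $\log n$. The lower bound \eqref{lower} is now at least a fixed negative power of $n$. The deviation probabilities in the proof of Lemma \ref{boost} are, by \eqref{conc}, smaller than every such power, so that argument still applies. In Lemma \ref{bulk} we get $\E|D_n|=O(n^{-1/4}\sqrt{\log n})$, which still tends to zero.
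\end{remark}

\section{Appendix}

\subsection{Concentration of measure}

The Poincar\'e inequality passes to product measures with the same constant, and it implies exponential concentration of Lipschitz functions. These facts are classical, see \cite{GM}, \cite{L} and \cite[Section 4.4.1]{AGZ}. We use them in the following form. There are universal constants $C_0,c_0>0$ such that, if $X_1,\dots,X_m$ are independent and satisfy \eqref{PI}, and if $f$ is an $L$-Lipschitz real function of $(X_1,\dots,X_m)$ for the Euclidean norm of $\R^{nm}$, then
\begin{equation}\label{conc}
\Prob(|f-\E f|\ge r)\le C_0\exp\Bigl(-\frac{c_0\,r}{L\sqrt C}\Bigr),\qquad r>0 .
\end{equation}

\subsection{Linear algebra}

Weyl's inequality states that the $i$-th singular values of two matrices of the same size differ by at most the operator norm of their difference, and hence by at most its Hilbert--Schmidt norm.

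Let $M$ be an invertible complex $n\times n$ matrix, $v\in\R^n$, $\eps=\pm1$ and $q=v^*M^{-1}v$. Then $M+\eps vv^*$ is invertible if and only if $1+\eps q\ne0$. In that case its inverse is $M^{-1}-\eps M^{-1}vv^*M^{-1}/(1+\eps q)$, by the Sherman--Morrison formula. In particular,
\begin{equation}\label{SM}
v^*(M+\eps vv^*)^{-1}v=\frac q{1+\eps q},\qquad
\Tr(M+\eps vv^*)^{-1}=\Tr M^{-1}-\frac{\eps\,v^*M^{-2}v}{1+\eps q}.
\end{equation}
If $M\succ0$, conjugation by $M^{-1/2}$ shows that $M+\eps vv^*\succ0$ if and only if $1+\eps q>0$.

\end{document}
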